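\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{algo}{Algebraic Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\T{\mathrm{T}}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\uC{\mathbb{T}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Short Proof of Phase Retrieval\\ from Low-Rate Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two sets of $4N-4$ measurement vectors in $\CN^N$ introduced by Pohl, Yang and Boche.
Signal recovery and exactness of the semidefinite relaxation are derived together from the fact that two unit vectors with inner product one are equal.
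The error bounds for the algebraic reconstruction algorithm are derived from one inequality in $\CN^2$.
The argument needs no frame theory, no dual certificate and no eigenvector perturbation theory.
The resulting bounds hold for every noise vector, and their constants grow at most quadratically with $N$.
\end{abstract}

\section{Introduction}

An optical or X-ray detector records the intensity of a wave and loses its phase.
\emph{Phase retrieval} is the task of reconstructing the wave from such data.
The same task arises when a pure quantum state is estimated from outcome probabilities.
In both settings one wants few measurements and a fast reconstruction which tolerates noise.

In $\CN^N$, a generic set of $4N-2$ intensity measurements determines every signal up to a global phase \cite{BCE}, and $4N-4$ are already enough \cite{CEHV}.
For random measurements, the convex program \emph{PhaseLift} gives stable recovery \cite{CSV}.
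Pohl, Yang and Boche \cite{PYB} proposed two explicit sets $\Phi$ and $\Psi$ of $4N-4$ vectors with two non-zero entries each.
Their main result is that every signal outside a few coordinate hyperplanes can be recovered from these measurements, algebraically \cite[Thm.~3.1]{PYB} and by PhaseLift \cite[Cor.~5.5]{PYB}.
They also bound the error of the algebraic algorithm \cite[Thms.~4.3, 4.4]{PYB}.
The first statement is proved with a tight frame formula \cite{BBCE}, a factorization of $2\times2$ blocks and phase matching.
The second uses a dual certificate, a null space computation and injectivity on a tangent space.
The error bounds use Weyl's inequality, the $\sin\theta$ theorem and a recursion for the propagated error.

The matrix completion problem behind the noiseless statements has been treated several times.
Recursive formulas for the signal appear in \cite{FSC,Goy,BH}.
Uniqueness among positive semidefinite matrices has been obtained from the spectral gap of a graph Laplacian \cite{DJ}, and from Schur complements and inertia \cite{BDK}.
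The shortest route known to us is due to Goyeneche et al.\ \cite{Goy} and has two stages.
Equality in the Cauchy--Schwarz inequality shows that neighboring Gram vectors of a feasible matrix are parallel, so that the matrix has rank one.
A recursion then shows that the rank-one solution is unique.
For noisy data, phase propagation is analyzed by induction in \cite{BH}, with exponential constants and for small noise.
Polynomial bounds for related local measurements are given in \cite{IVW,IPSV,CDDL}.

The present work gives a self-contained proof of all four statements of \cite{PYB}.
In Sec.~\ref{sec:Rec} we borrow the Gram vectors of \cite{Goy}, but first divide them by the signal entries, much as the true phases are divided out in \cite{DJ}.
Neighboring vectors are then equal rather than parallel, and the second stage of the uniqueness proof disappears.
This removes the duality argument of \cite{PYB} altogether, while the gain over \cite{Goy} is modest.
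The main new step is in Sec.~\ref{sec:Stab}.
There each block is compared with the signal at the phase which the algorithm actually selects, and not at the optimal phase.
The linear error bound then follows by summation for $\Psi$ and by the triangle inequality for $\Phi$.
Sec.~\ref{sec:SDP} records the consequence for PhaseLift.

\section{Notations and Preliminaries}

Let $N\geq2$.
Signals are written as $x=(x[1],\dots,x[N])^{\T}$, with $\langle x,y\rangle=y^*x$ and canonical basis $e_1,\dots,e_N$.
The unit circle is $\uC$, and
\[
  \dist(x,y)=\min_{c\in\uC}\|cx-y\|\;.
\]
We put $\sgn\zeta=\zeta/|\zeta|$ for $\zeta\neq0$ and $\sgn0=1$.
The Hermitian $N\times N$ matrices form the space $\mathcal H_N$.
For a matrix $X$, the Frobenius norm is $\|X\|$ and the spectral norm is $\|X\|_2$.
A family $V$ of vectors defines the linear map $\mathcal A_V(X)=\{v^*Xv\}_{v\in V}$.
Thus $\mathcal A_V(xx^*)$ is the list of intensities $|\langle x,v\rangle|^2$.

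The measurements of \cite{PYB} are built from the vectors
\[
  a_1=\binom{\alpha}{\beta},\quad a_2=\binom{\beta}{\alpha},\quad
  a_3=\binom{\alpha}{-\beta},\quad a_4=\binom{-\beta}{\alpha},
\]
where $\alpha=\sqrt{(1-1/\sqrt3)/2}$ and $\beta=\E^{\I5\pi/4}\sqrt{(1+1/\sqrt3)/2}$.
We need one property of them.
It is known from \cite{BBCE} and \cite[Lemma~4.1]{PYB}, and we verify it directly.

\begin{lemma}
\label{lem:Block}
The map $Q\mapsto b=\{a_m^*Qa_m\}_{m=1}^4$ is a linear bijection from $\mathcal H_2$ onto $\RN^4$, and $\|Q\|^2\leq\frac32\|b\|^2$.
\end{lemma}

\begin{proof}
We have $\alpha^2+|\beta|^2=1$, $|\beta|^2-\alpha^2=1/\sqrt3$ and $2\alpha\beta=-(1+\I)/\sqrt3$.
Hence, for real $t_0,\dots,t_3$,
\[
  Q=\begin{pmatrix}t_0-t_1&t_2+\I t_3\\ t_2-\I t_3&t_0+t_1\end{pmatrix}
  \quad\text{gives}\quad
  b=\frac1{\sqrt3}
  \begin{pmatrix}1&1&-1&1\\1&-1&-1&-1\\1&1&1&-1\\1&-1&1&1\end{pmatrix}
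  \begin{pmatrix}\sqrt3\,t_0\\t_1\\t_2\\t_3\end{pmatrix}.
\]
The columns of the sign matrix are orthogonal and have length $2$.
So the map is bijective, and $\|b\|^2=\frac43(3t_0^2+t_1^2+t_2^2+t_3^2)\geq\frac23\|Q\|^2$.
\end{proof}

\section{Measurements and Reconstruction}
\label{sec:Rec}

Each of the two sets in \cite{PYB} consists of the $4N-4$ vectors
\[
  v_{m,n}=a_m[1]\,e_{p_n}+a_m[2]\,e_{n+1}\;,\qquad m=1,\dots,4,\quad n=1,\dots,N-1\;,
\]
where $p_n=n$ for $\Phi$ and $p_n=1$ for $\Psi$.
We call $\{p_n,n+1\}$ the $n$-th \emph{pair} and write $x_n=(x[p_n],x[n+1])^{\T}$.
The pairs form a path for $\Phi$ and a star for $\Psi$.
The admissible signals are
\[
  \mathcal S_\Phi=\{x: x[n]\neq0\ \text{for}\ n=2,\dots,N-1\}\;,\qquad
  \mathcal S_\Psi=\{x: x[1]\neq0\}\;.
\]

\subsection{Injectivity}

The following theorem contains both Theorem~3.1 and Corollary~5.5 of \cite{PYB}.

\begin{theorem}
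\label{thm:Main}
Let $V\in\{\Phi,\Psi\}$ and $x\in\mathcal S_V$.
If $X\succeq0$ and $\mathcal A_V(X)=\mathcal A_V(xx^*)$, then $X=xx^*$.
In particular, every $y\in\CN^N$ with the same intensities as $x$ has the form $y=cx$ with $c\in\uC$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Block}, the matrices $X$ and $xx^*$ have the same $2\times2$ principal submatrix on every pair, and hence the same diagonal.
Since $X\succeq0$, there are vectors $u_j$ with $[X]_{j,k}=\langle u_j,u_k\rangle$.
Outside the support $J$ of $x$ we have $u_j=0$, so those rows and columns vanish in both matrices.
For $j\in J$ put $w_j=u_j/x[j]$. Then
\begin{equation}
\label{equ:Ratio}
  \langle w_j,w_k\rangle=\frac{[X]_{j,k}}{x[j]\,\overline{x[k]}}\;,\qquad j,k\in J\;.
\end{equation}
So the $w_j$ are unit vectors, and $\|w_j-w_k\|^2=1+1-2=0$ for every pair $\{j,k\}\subset J$.
These pairs connect $J$, because $J$ is an interval for $\Phi$ and contains $1$ for $\Psi$.
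Thus all $w_j$ coincide and all quotients \eqref{equ:Ratio} equal one, which says that $X=xx^*$.
The last statement is the case $X=yy^*$.
\end{proof}

\begin{remark}
The proof only uses that $J$ is connected by the pairs which it contains.
This condition is also necessary.
If it fails, changing the sign of $x$ on one component of $J$ leaves all measurements unchanged.
\end{remark}

\subsection{Recovery algorithm}
\label{sec:Algo}

The signal is found in $\mathcal O(N)$ operations by the usual recursion \cite{FSC,Goy,BH}.
Lemma~\ref{lem:Block} gives the entries of $X=xx^*$ on all pairs, and in particular the support $J$.
If $J\neq\emptyset$, fix the global phase by $x[r]=[X]_{r,r}^{1/2}$ at $r=\min J$.
For the other $j\in J$, in increasing order, we have
\[
  x[j]=[X]_{j,k}\big/\,\overline{x[k]}\qquad\text{with}\quad k=p_{j-1}\in J\;.
\]

The error bounds of \cite{PYB} concern a different procedure of the same complexity.
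We restate it, with conventions which make it meaningful for arbitrary data.
For $Q\in\mathcal H_2$, let $u$ be a unit eigenvector for the largest eigenvalue $\lambda_{\max}$, and let $\lambda=\max\{\lambda_{\max},0\}$.
We call $\sqrt\lambda\,u$ a \emph{leading factor} of $Q$.
It remains one after multiplication by any $c\in\uC$.

\begin{algo}[\cite{PYB}]
The input consists of $4N-4$ real numbers $\widetilde b_{m,n}$.
\begin{enumerate}
\item For each $n$, find $\widetilde Q_n\in\mathcal H_2$ with $a_m^*\widetilde Q_na_m=\widetilde b_{m,n}$ for $m=1,\dots,4$, and take a leading factor $z_n$ of $\widetilde Q_n$.
\item Put $(\widetilde x[1],\widetilde x[2])^{\T}=z_1$.
\item For $n=2,\dots,N-1$, multiply $z_n$ by an element of $\uC$ so that $z_n[1]$ becomes a non-negative multiple of $\sgn\widetilde x[p_n]$. Put $\widetilde x[n+1]=z_n[2]$.
\end{enumerate}
\end{algo}

From now on, $z_n$ denotes the vector after this multiplication.

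\section{Stability Analysis}
\label{sec:Stab}

Let $\widetilde x$ be the output of the algorithm for the data
\[
  \widetilde b_{m,n}=|\langle x,v_{m,n}\rangle|^2+\nu_{m,n}\;,
\]
where $\nu\in\RN^{4N-4}$ is arbitrary.
With $\nu_n=\{\nu_{m,n}\}_{m=1}^4$, Lemma~\ref{lem:Block} gives
\begin{equation}
\label{equ:Delta}
  \widetilde Q_n=x_nx_n^*+\Delta_n\;,\qquad
  \|\Delta_n\|\leq\delta_n:=\sqrt{3/2}\,\|\nu_n\|\;.
\end{equation}

\subsection{A preliminary inequality}

\begin{lemma}
\label{lem:Anchor}
Let $y\in\CN^2$ and $\Delta\in\mathcal H_2$, and let $z$ be a leading factor of $Q=yy^*+\Delta$.
If $z[k]\,\overline{y[k]}\geq0$ for some $k\in\{1,2\}$, then
\[
  |y[k]|\;\|z-y\|\ \leq\ \sqrt2\,\|zz^*-yy^*\|\ \leq\ 2\sqrt2\,\|\Delta\|\;.
\]
\end{lemma}

\begin{proof}
We may assume that $k=1$ and, after a common rotation, that $y[1],z[1]\geq0$.
Put $d=z-y$ and $s=z+y$, so that $2(zz^*-yy^*)=ds^*+sd^*$.
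Since $d[1]$ and $s[1]$ are real, $|\Im\langle d,s\rangle|\leq\|d\|\,|s[2]|$.
Therefore
\[
  2\|zz^*-yy^*\|^2=\|d\|^2\|s\|^2+\Re\big(\langle d,s\rangle^2\big)
  \geq\|d\|^2\big(\|s\|^2-|s[2]|^2\big)\geq\|d\|^2\,y[1]^2\;.
\]
This is the first inequality.
With $\lambda=\|z\|^2$ we have $y^*Qy\leq\lambda\|y\|^2$ and $z^*Qz=\lambda^2$, so
\[
  \|\Delta\|^2=\|Q\|^2-2y^*Qy+\|y\|^4\geq\|Q\|^2-\lambda^2=\|Q-zz^*\|^2\;.
\]
The second inequality now follows from $zz^*-yy^*=\Delta-(Q-zz^*)$.
\end{proof}

\begin{remark}
The expansion in $d$ and $s$ is standard, see \cite{Balan}.
So are bounds of this type for the optimal relative phase, see \cite{TBSSR}.
What matters here is that agreement of the phases in one coordinate is enough.
\end{remark}

The algorithm produces exactly this agreement.
For $j=1,\dots,N$ put
\[
  c_j=\sgn\widetilde x[j]\,/\,\sgn x[j]\in\uC\;.
\]
If $j$ belongs to the $n$-th pair, then the corresponding entries of $z_n$ and of $c_jx_n$ are both non-negative multiples of $\sgn\widetilde x[j]$.
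So Lemma~\ref{lem:Anchor} with $y=c_jx_n$, together with \eqref{equ:Delta}, yields
\begin{equation}
\label{equ:Key}
  |x[j]|\;\|z_n-c_jx_n\|\leq2\sqrt2\,\delta_n=\sqrt{12}\,\|\nu_n\|\;,\qquad j\in\{p_n,n+1\}\;.
\end{equation}
Since the entries of $\widetilde x$ are copied from the $z_n$, we also have
\begin{equation}
\label{equ:Sum}
  \dist(x,\widetilde x)^2\leq\sum_{n=1}^{N-1}\|z_n-c\,x_n\|^2\qquad\text{for every}\ c\in\uC\;.
\end{equation}

\subsection{Error bounds}

\begin{theorem}
\label{thm:Psi}
For the set $\Psi$, let $|x[1]|\geq\mu>0$. Then for every $\nu$
\[
  \dist(x,\widetilde x)^2\leq
  \min\left\{\frac{12}{\mu^2}\,\|\nu\|^2\;,\ \ 14\sqrt{\tfrac32}\;\frac{\|x\|_\infty}{\mu}\,\sqrt{N-1}\;\|\nu\|\right\}.
\]
\end{theorem}

\begin{proof}
Every pair contains $j=1$.
Inserting \eqref{equ:Key} into \eqref{equ:Sum} with $c=c_1$ gives the first bound.

For the second, put $\rho_n=\|z_n-c_1x_n\|$ and note that $\|z_n\|^2\leq\|x_n\|^2+\delta_n$ by \eqref{equ:Delta}.
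If $\|x_n\|^2\leq3\delta_n$, then $\rho_n^2\leq(2+\sqrt3)^2\delta_n\leq14\,\delta_n$.
Otherwise $\rho_n\leq3\|x_n\|\leq3\sqrt2\,\|x\|_\infty$, and multiplication by \eqref{equ:Key} gives $\rho_n^2\leq12\,\delta_n\|x\|_\infty/\mu$.
Now sum over $n$, using $\|x\|_\infty\geq\mu$ and $\sum_n\|\nu_n\|\leq\sqrt{N-1}\,\|\nu\|$.
\end{proof}

\begin{remark}
Taking expectations gives \cite[Thm.~4.3]{PYB}, with no independence assumption on the noise.
The constants there are $12(1+\gamma)/\mu^2$ for small noise and $14\sqrt{3/2}\,(1+\gamma)$ for large noise, with a parameter $\gamma\leq\|x\|_\infty^2/\mu^2$.
Our first constant is at most theirs for every $\gamma\geq0$, and our second is smaller for $\gamma=\|x\|_\infty^2/\mu^2$.
In the large-noise case of their proof, $\|x_n\|^2\leq3\|\Delta_n\|_2$ for all $n$.
Then only the first case above occurs and the factor $\|x\|_\infty/\mu$ can be dropped, which covers every $\gamma\geq0$.
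\end{remark}

\begin{theorem}
\label{thm:Phi}
For the set $\Phi$, let $N\geq3$ and $|x[n]|\geq\mu>0$ for $n=2,\dots,N-1$.
Let $\gamma$ be any number with $\|x_n\|^2\leq\gamma\|x_{n-1}\|^2$ for these $n$.
Then for every $\nu$
\[
  \dist(x,\widetilde x)^2\leq\frac{48\,K}{\mu^2}\,\|\nu\|^2
  \quad\text{with}\quad
  K=\min\left\{\frac{2N\|x\|^2}{\mu^2}\;,\ \Big(\sum_{l=0}^{N-2}\gamma^{l/2}\Big)^2\right\}.
\]
\end{theorem}

\begin{proof}
Put $\epsilon_n=\sqrt{12}\,\|\nu_n\|/\mu$.
For $2\leq k\leq N-2$, both $c_kx_k$ and $c_{k+1}x_k$ lie within $\epsilon_k$ of $z_k$ by \eqref{equ:Key}.
Hence $|c_{k+1}-c_k|\leq2\epsilon_k/\|x_k\|$, and for $n\geq2$
\[
  \|z_n-c_2x_n\|\leq\|z_n-c_nx_n\|+|c_n-c_2|\,\|x_n\|
  \leq2\sum_{k=1}^{n}\frac{\|x_n\|}{\|x_k\|}\,\epsilon_k\;.
\]
The resulting bound also holds for $n=1$, by \eqref{equ:Key} with $j=2$.
Let $R$ be the lower triangular matrix with $[R]_{n,k}=\|x_n\|/\|x_k\|$ for $1\leq k\leq n\leq N-1$.
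Then \eqref{equ:Sum} gives $\dist(x,\widetilde x)^2\leq48\,\|R\|_2^2\,\|\nu\|^2/\mu^2$.

It remains to check that $\|R\|_2^2\leq K$.
Since $\|x_k\|\geq\mu$ and $\sum_n\|x_n\|^2\leq2\|x\|^2$, we have $\|R\|_2^2\leq\|R\|^2\leq2N\|x\|^2/\mu^2$.
Moreover, $R$ is the sum of its diagonals, and the $l$-th diagonal below the main one has spectral norm at most $\gamma^{l/2}$.
\end{proof}

\begin{remark}
In \cite[Thm.~4.4]{PYB} the constant is $\mathcal O(1)$, $\mathcal O(N)$ or $\mathcal O([2\gamma]^N)$ for $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$, respectively.
All three cases follow by taking expectations, because $K=\mathcal O(1)$ for $\gamma<1$ and $K\leq N^2\gamma^N$ for $\gamma\geq1$.
In addition, $K\leq2N^2\|x\|_\infty^2/\mu^2$ in all cases, so there is no exponential growth for bounded signals.
The assumption $N\geq3$ is implicit in \cite{PYB} and is necessary.
For $N=2$ the signal $x=0$ is admissible, and the noise $\nu=(t,t,t,t)^{\T}$ with $t>0$ gives $\dist(x,\widetilde x)^2=t$.
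\end{remark}

\section{Recovery via SDP}
\label{sec:SDP}

For noiseless data $b=\mathcal A_V(xx^*)$, PhaseLift \cite{CSV} is the semidefinite program
\begin{equation}
\label{equ:SDP}
  \text{minimize}\ \trace(X)\qquad\text{subject to}\quad\mathcal A_V(X)=b\;,\quad X\succeq0\;.
\end{equation}
Theorem~\ref{thm:Main} made no assumption on the rank of $X$.
So it already describes the feasible set of \eqref{equ:SDP}, and it can be restated as follows.

\begin{corollary}
For $V\in\{\Phi,\Psi\}$ and every $x\in\mathcal S_V$, the matrix $xx^*$ is the only feasible point of \eqref{equ:SDP}, and hence its unique solution.
\end{corollary}

\section{Summary}

The measurements $\Phi$ and $\Psi$ reveal the $2\times2$ blocks of $xx^*$ along a path or a star.
After division by the signal, the Gram vectors of any feasible matrix are constant on the support of the signal.
This proves injectivity and exactness of PhaseLift at once.
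For noisy data, one inequality controls each block at the phase chosen by the algebraic algorithm.
It gives the error bounds of Pohl, Yang and Boche at every noise level, with a constant that does not depend on $N$ for $\Psi$ and grows at most quadratically for $\Phi$.

\end{document}
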